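# Testing Independence of ANOVA Errors: Four Replicates, an Exact Test, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The one-way ANOVA model assumes that the errors are independent of the factor, so that the group distributions differ only by translation. We determine when, and how accurately, this assumption can be tested if the translations and the error distribution are unknown. Departures are measured by the ECCFIC of Ke and Yin (2020), minimized over translations. For a Gaussian kernel and any design with $n$ observations on $L$ levels, the minimax separation is of order $(\sqrt L+L_3)/n$, where $L_3$ counts the levels with at most three observations. With four replicates, the unknown means therefore cost only a constant factor. With three, a twofold difference in variances can be undetectable however many levels are observed. The rate is attained by a test that estimates no means, needs no moments, and holds its level in finite samples for every error distribution. For the energy distance and $m\ge4$ replicates, the rate is instead $1/(m\log L)$.

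**KEYWORDS:** Characteristic function; Incidental parameters; Kernel ANOVA; Minimax testing; Randomization test.

## 1. Introduction

Consider independent observations $X_{li}\sim F_l$ in $\mathbb R^p$, for $i=1,\dots,n_l$ and $l=1,\dots,L$, with $L\ge2$. Pooled error estimates, residual bootstraps and deconvolution from replicates all rest on the hypothesis
$$H_0:\quad F_l=F(\cdot-\theta_l)\ \text{ for some }F\text{ and some }\theta_1,\dots,\theta_L .$$
Classical diagnostics compare only variances or other measures of spread (Boos and Brownie 2004). Checking the whole hypothesis is difficult when there are many small groups, because no $\theta_l$ can be estimated consistently.

Without the translations, general tests are available. They include the kernel two-sample test (Gretton et al. 2012), distance components (DISCO; Rizzo and Székely 2010), and the many-sample tests of Zhan and Hart (2014) and Kim (2021). Ke and Yin (2020) introduced the expected conditional characteristic function-based independence criterion (ECCFIC) and the associated kernel ANOVA. In their last example they examined $H_0$ by a permutation test on least squares residuals. Those residuals are not exchangeable, however. They are correlated within a level, and their variance is proportional to $1-1/n_l$.

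Other methods address $H_0$ for a few large samples (Ding, Feller, and Miratrix 2016; Chung and Olivares 2021), or for linear or smooth regression functions (Sen and Sen 2014; Einmahl and Van Keilegom 2008). Cox and Solomon (1986) treated specific departures from normal theory in many small samples. Splitting levels into subgroups gives valid comparisons of spread (Box 1953; Moses 1963). Applied directly to whole distributions, this device needs two triples per level, since the difference of a pair cannot distinguish a law from its mirror image.

There is also related work on identifiability, going back to Kotlarski (1967). Vandermeulen and Scott (2019) proved that four replicates determine a finite mixture with linearly independent components among all finite mixtures, and that three need not. Newman (2026) studies such uniqueness among arbitrary mixing laws, and also notes that three observations can fail. The role of the number four at the population level thus has precedents. Our concern is what can be detected from a finite sample, for which we know of no earlier minimax result under $H_0$.

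We find the minimax rate for every design and give a finite-sample test that attains it. The main tools are an identity for characteristic functions that is antisymmetric in the two distributions, and a stability inequality for that identity. For balanced designs with $m\ge2$ replicates, the smallest detectable value of the index has the following order on the classes specified below.

| Index | Means known | Means unknown, $m\le3$ | Means unknown, $m\ge4$ |
|---|---|---|---|
| Gaussian ECCFIC | $1/(m\sqrt L)$ | $1$ | $1/(m\sqrt L)$ |
| Energy distance (DISCO) | $1/(m\sqrt L)$ | $1$ | $1/(m\log L)$ |

Section 2 develops the index, and Section 3 gives the statistic and the main theorem. Section 4 provides an exact calibration. Section 5 treats other kernels, Section 6 contains examples, and Section 7 discusses limitations. The theorems are proved in the Appendix.

## 2. A Location-Free Independence Criterion

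### 2.1. Profile ECCFIC

Let $K_h(x)=e^{-|x|^2/(2h^2)}$. Its Bochner measure is $\omega_h=N(0,h^{-2}I)$. Write $\varphi_F$ for the characteristic function of $F$, and put
$$\gamma^2(F,G)=\int|\varphi_F-\varphi_G|^2\,d\omega_h\le2 .$$
Let $P_Y$ be the conditional law of $X$ given $Y$, and let $Y'$ be an independent copy of $Y$. The ECCFIC equals $\mathcal I^2(X|Y)=\frac12E\gamma^2(P_Y,P_{Y'})$. In the one-way layout, $Y=l$ has weight $w_l=n_l/n$, where $n=\sum_l n_l$.

**Definition 1.** The profile ECCFIC is $\Delta^2=\inf_{\theta(\cdot)}\mathcal I^2(X-\theta(Y)\,|\,Y)$.

This is the dependence left in the errors after the most favorable choice of means. Let $\rho(F,G)=\inf_\theta\gamma(F(\cdot-\theta),G)$ and $\rho_{kl}=\rho(F_k,F_l)$. Translations preserve $\gamma$, so $\rho$ satisfies the triangle inequality. Since $\mathcal I^2$ is a variance in a Hilbert space,
$$\tfrac12\sum_{k,l}w_kw_l\rho_{kl}^2\ \le\ \Delta^2\ \le\ \min_k\sum_lw_l\rho_{kl}^2. \tag{1}$$

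### 2.2. An Index via Bochner's Theorem

The infimum makes $\Delta^2$ hard to estimate, so we construct an index in which the translations cancel. For pairs $x=(x_1,x_2)$ and $x'=(x_1',x_2')$, set
$$W=x_1+x_1',\qquad V=x_2+x_1',\qquad V'=x_1+x_2',$$
and define an element of $L^2(\omega_b\otimes\omega_b)$, for a bandwidth $b>0$, by
$$\xi(x,x')(s,t)=e^{is\cdot W}\big(e^{it\cdot V}-e^{it\cdot V'}\big).$$
For two such elements, Bochner's representation gives
$$\langle\xi,\tilde\xi\rangle=K_b(W-\tilde W)\{K_b(V-\tilde V)-K_b(V-\tilde V')-K_b(V'-\tilde V)+K_b(V'-\tilde V')\}. \tag{2}$$
In particular, the inner products are real and $\|\xi\|^2\le2$. If $\xi$ and $\tilde\xi$ come from the same two levels, translating either level leaves (2) unchanged. Moreover,
$$\xi(x',x)=-\xi(x,x'). \tag{3}$$

If $x_1,x_2\sim F$ and $x_1',x_2'\sim G$ are independent, the mean of $\xi$ is
$$D(s,t)=\varphi_F(s)\varphi_F(t)\varphi_G(s+t)-\varphi_G(s)\varphi_G(t)\varphi_F(s+t).$$
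Cross-multiplying to remove an unknown factor is familiar from blind channel identification (Xu et al. 1995).

**Definition 2.** Let $d(F,G)=\|D\|$. The location-free criterion is $\mathcal J^2(X|Y)=\frac12E\,d^2(P_Y,P_{Y'})$.

Two independent copies of $\xi$ give an unbiased estimate of $d^2$. They use four observations from each distribution.

### 2.3. Properties of the Criterion

**Theorem 1 (Characterization).** If $\varphi_G$ vanishes identically on no ball, then $d(F,G)=0$ if and only if $F$ is a translate of $G$. If almost every $P_Y$ satisfies this condition, then $\mathcal J^2(X|Y)=0$ if and only if $X-\theta(Y)$ is independent of $Y$ for some measurable $\theta$.

To quantify this, fix $r,\sigma>0$ and $0<\kappa<1$. Let $B(s,r)$ be the ball with center $s$ and radius $r$. Denote by $\mathcal F$ the class of laws satisfying the following conditions.

(C1) Some translate of the law has $|\varphi(t)-1|\le1/4$ for $|t|\le8r$.

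(C2) For every $s$, the average of $|\varphi|^2$ over $B(s,r)$ is at least $\kappa e^{-\sigma^2|s|^2}$.

Every law satisfies (C1) for small $r$, and (C2) allows $\varphi$ to have zeros. Neither condition requires a density or a moment. Example 2 verifies them for infinitely divisible laws and for laws with bounded support.

**Theorem 2 (Stability).** If $h^2>b^2+4\sigma^2$, there is a constant $C_0=C_0(p,r,\sigma,\kappa,b,h)$ such that
$$\rho^2(F,G)\le C_0\,d^2(F,G)\qquad\text{for all }F,G\in\mathcal F .$$

## 3. Empirical Estimator and Minimax Properties

### 3.1. Matching the Levels: A Kernel ANOVA for Errors

Divide level $l$ into $q_l=\lfloor n_l/4\rfloor$ quadruples and discard the remainder. Place the $N=\sum_lq_l$ quadruples on the cycle $\mathbb Z_N$, so that each level occupies an arc.

For $j\in\mathbb Z_N$, match quadruple $i$ with quadruple $j-i$, ignoring matches within a level. A match between levels $k<l$ gives two independent copies of $\xi$, one from the first two observations of each quadruple and one from the last two. The pair $x$ is always taken from level $k$. Call the resulting elements $\xi_{kl,a}$, for $a=1,\dots,e_{kl}(j)$, and define
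$$T_j=\sum_{k<l:\ e_{kl}(j)>0}\frac1{e_{kl}(j)-1}\sum_{a\ne a'}\langle\xi_{kl,a},\xi_{kl,a'}\rangle,\qquad T=\frac1N\sum_jT_j. \tag{4}$$
If $N=0$, set $T=0$.

**Theorem 3 (Moments).** For arbitrary $F_1,\dots,F_L$ and $N\ge1$,
$$ET=\frac1N\sum_{k,l}q_kq_l\,d^2(F_k,F_l),\qquad \operatorname{var}T\le8ET+16L.$$
Hence the test that rejects when $T>4\sqrt{L/\alpha}$ has level $\alpha$ under $H_0$, for every error distribution.

### 3.2. The Separation Rate

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and suppose that all $F_l$ lie in a given class. The *minimax separation* $\varepsilon_*^2$ is the infimum of those $\varepsilon^2$ for which some level $\alpha$ test of $H_0$ has power at least $1-\beta$ whenever $\Delta^2\ge\varepsilon^2$. Let $L_3=\#\{l:n_l\le3\}$.

**Theorem 4 (Minimax Rate).** Let $h>2\sigma$ and $0<b^2<h^2-4\sigma^2$. There are constants $c,C>0$, not depending on the design, such that on $\mathcal F$,
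$$c\,\frac{\sqrt L+L_3}{n}\ \le\ \varepsilon_*^2\ \le\ C\,\frac{\sqrt L+L_3}{n}$$
for all $L\ge2$ and all $n_1,\dots,n_L\ge1$. The test of Theorem 3 attains the upper bound.

The lower bound $c\sqrt L/n$ remains true when the means are known, that is, for testing $F_1=\dots=F_L$. Once every level has four observations, the errors can therefore be tested at the same rate as if they were observed. A level with fewer observations adds order $1/n$ to the separation, which is what discarding it would cost.

## 4. An Algorithm via Sign Changes

The threshold in Theorem 3 is conservative. Antisymmetry gives an exact randomization distribution, although the errors are unobserved. Choose integers $R$ and $Q$, and proceed as follows when $N\ge1$.

1. Draw $j$ uniformly from $\mathbb Z_N$ and compute $T_j$.
2. Multiply the $\xi_{kl,a}$ by independent uniform signs and recompute $T_j$. Do this $Q$ times, obtaining $T_j^{(1)},\dots,T_j^{(Q)}$.
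3. Set $\hat p=\big(1+\#\{i:T_j^{(i)}\ge T_j\}\big)/(Q+1)$.
4. Run steps 1–3 a total of $R$ times, and reject if some $\hat p\le\alpha/R$.

**Theorem 5 (Exact Calibration).** Under $H_0$, each $\hat p$ is a valid $p$-value for every error distribution, and the test has level $\alpha$. If $(6/7)^R\le\beta/2$ and $Q\ge2R/\alpha$, the test attains the upper bound of Theorem 4, with $C$ depending also on $R$.

## 5. An Extension to Other Kernels

Let $p=1$ and $n_l\equiv m$. Replace $\omega_h$ in Definition 1 by a measure $\omega(s)\,ds$, where $\omega$ is even, positive and nonincreasing on $(0,\infty)$, with $\int\min(1,s^2)\omega(s)\,ds<\infty$. Up to a constant factor, $\omega(s)=s^{-2}$ gives the energy distance underlying DISCO. For fixed $M\ge6$, let
$$\mathcal G=\Big\{F:\ |\varphi_F(s)|\ge e^{-s^2/2}\text{ for all }s,\ \ \int|\varphi_F|^2\le M\Big\}.$$

**Theorem 6 (Other Kernels).** The following statements hold on $\mathcal G$, with constants independent of $m$ and $L\ge2$.

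1. For every such $\omega$, we have $\varepsilon_*^2\ge c\min\{\Omega^{-2},\omega(\Omega)\}$, where $\Omega^2=C_1m\log L$ and $C_1=C_1(\alpha,\beta)$.
2. For the energy distance, $\varepsilon_*^2\asymp1/(m\log L)$ if $m\ge4$, and $\varepsilon_*^2\asymp1$ if $m\le3$.

For fixed $m$, part 1 shows that a polynomial rate in $L$ is possible only if $\omega$ has Gaussian decay. It also shows that Theorem 4 needs some lower limit on $h/\sigma$. For DISCO with fixed $m\ge4$, unknown means raise the required number of levels from polynomial to exponential in $1/\varepsilon^2$.

## 6. Examples

**Example 1 (Triplicates).** Let $\Lambda_\pm$ have densities $\frac12e^{-|x\mp1|}$, and put
$$G_u=\frac{1+u}2\Lambda_++\frac{1-u}2\Lambda_-,\qquad \varphi_{G_u}(s)=\frac{\cos s+iu\sin s}{1+s^2}. \tag{5}$$
The ratio of the two densities lies in $[e^{-2},e^2]$. Thus $G_u$ is a probability law for $|u|\le\coth1$, a range that includes $\sqrt{5/3}$. Its variance is $3-u^2$.

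Draw $u$ independently for each level. If $u$ is uniform on $\{\pm1\}$, then $H_0$ holds. If $u$ is uniform on $\{\pm\sqrt{1/3},\pm\sqrt{5/3}\}$, the variances $8/3$ and $4/3$ are equally likely.

In both cases the first three moments of $u$ are $0,1,0$. Since $G_u^{\otimes3}$ is a cubic polynomial in $u$, triplicate data have exactly the same distribution in the two cases. Matching moments along a line of laws is the device used by Vandermeulen and Scott (2019).

**Example 2 (The Conditions).** An infinitely divisible law with Gaussian component $N(0,\Sigma)$ has $-\log|\varphi(s)|^2=s^{\mathrm T}\Sigma s+o(|s|^2)$ as $|s|\to\infty$. It satisfies (C2) for any $\sigma^2>\|\Sigma\|$ and some $\kappa$. This covers the normal, Laplace, logistic, gamma, Poisson and Student laws, including the Cauchy.

Laws supported in $B(0,A)$ satisfy both conditions uniformly, with $r=1/(32A)$ and any $\sigma>0$. Condition (C1) is immediate, and it gives (C2) for $|s|<r$.

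For $|s|\ge r$, put $J=\lceil16eA|s|\rceil$ and expand $\varphi$ to degree $J-1$ at $s$, along the line through the origin. The Taylor error at distance $x$ is at most $(eAx/J)^J$. The polynomial therefore has modulus at least $1/2$ at the origin. By Chebyshev's bound on polynomial growth, its modulus is at least $\frac12(r/4|s|)^J$ somewhere within $r/2$ of $s$. The Taylor error there is at most $(r/32|s|)^J$. Since $\varphi$ is $A$-Lipschitz, the average in (C2) is at least $\exp\{-C(1+|s|)\log(2+|s|)\}$.

**Example 3 (A Condition on Zeros Is Needed).** Let $f_0$ be an even density whose characteristic function is supported in $[-1,1]$. For $\Omega>\max(m,2)$, the densities $f_0(x)(1\pm\sin\Omega x)$ are not translates of each other.

The law of the differences of $m$ observations is determined by $\prod_i\varphi(s_i)$ on $\sum_is_i=0$. This product vanishes unless equally many $s_i$ lie near $\Omega$ and near $-\Omega$, and then the signs cancel. The two densities therefore give the same law of differences. Jaming and Kolountzakis (2003) discuss this type of nonuniqueness.

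## 7. Discussion

Two features govern how well independence of ANOVA errors can be checked. One is the number of levels with fewer than four observations. The other is the spectral decay of the kernel used to measure departures.

The results concern rates, and we have not studied numerical power. The constants depend on the dimension, and Theorem 6 covers only univariate balanced designs. The corresponding problem in which each level also has an unknown scale is not resolved here.

## Appendix: Proofs

Constants may change from line to line and never depend on the design. We write $\lesssim$ for an inequality up to such a constant, and $B_r=B(0,r)$.

### A.1. A Propagation Lemma

Where $\varphi_G$ does not vanish, $D=0$ is Cauchy's multiplicative equation for $\varphi_F/\varphi_G$. We first solve it approximately near the origin, by averaging in the spirit of Blum, Luby, and Rubinfeld (1993). We then propagate the solution across possible zeros.

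**Lemma 1.** Let $F,G$ satisfy (C1), and put $f=\varphi_F$, $g=\varphi_G$ and $\delta=d(F,G)$. Suppose that $v(x)=\min_{|a|\le x}\int_{B(a,r)}|g|^2$ is positive for all $x\ge0$. Then there is a $\theta$ such that, for every $a\in\mathbb R^p$,
$$\int_{B(a,2r)}|f(s)e^{-i\theta\cdot s}-g(s)|^2ds\le C(1+|a|)^2\,\frac{e^{b^2(|a|+2r)^2/2}}{v(|a|)^2}\,\delta^2,$$
where $C$ depends only on $p,r,b$.

*Proof. Step 1: near the origin.* Translations leave $|D|$ unchanged, so assume $|f-1|,|g-1|\le1/4$ on $B_{8r}$. On this ball let $\ell=\log f-\log g$, with principal logarithms. Then $|\ell|<0.6$. For $s,t\in B_{4r}$, put $z(s,t)=\ell(s)+\ell(t)-\ell(s+t)$. We have
$$D(s,t)=g(s)g(t)f(s+t)\,(e^{z(s,t)}-1).$$
Since $|z|<2$, we have $|e^z-1|\ge c|z|$. Hence $\|z\|_{L^2(B_{4r}\times B_{4r})}\lesssim\delta$.

Fix a smooth $\chi$, compactly supported in the interior of $B_{4r}$, with $\int\chi=1$. For $s\in B_{4r}$, define $\bar\ell(s)=\int\ell(s+t)\chi(t)\,dt$. Then
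$$\bar\ell(s)=\ell(s)+\int\ell\chi-\int z(s,t)\chi(t)\,dt,\qquad \nabla\bar\ell(s)=\mu+\int z(s,t)\nabla\chi(t)\,dt,$$
where $\mu=-\int\ell\,\nabla\chi\in\mathbb C^p$. The Poincaré inequality on the ball gives
$$\ell(s)=\mu\cdot s+\mu_0+\ell_1(s),\qquad \|\ell_1\|_{L^2(B_{4r})}\lesssim\delta .$$
On $B_{2r}\times B_{2r}$ we have $z=\mu_0+\ell_1(s)+\ell_1(t)-\ell_1(s+t)$, so $|\mu_0|\lesssim\delta$.

The function $\operatorname{Re}\ell$ is even, and hence orthogonal to $\operatorname{Re}\mu\cdot s$. With $\theta=\operatorname{Im}\mu$, it follows that $\|\ell-i\theta\cdot s\|_{L^2(B_{4r})}\lesssim\delta$. Replace $f$ by $fe^{-i\theta\cdot s}$. The inequality $|e^y-1|\le|y|e^{|\operatorname{Re}y|}$ now yields
$$\|f-g\|_{L^2(B_{4r})}\lesssim\delta. \tag{6}$$

*Step 2: proportionality on each ball.* For all $s,t$,
$$g(t)\{f(s)g(s+t)-g(s)f(s+t)\}=D(s,t)-f(s)g(s+t)\{f(t)-g(t)\}.$$
Also $|g(t)|\ge3/4$ on $B_{4r}$. Write $\|\cdot\|_a$ for the norm of $L^2(B(a,2r))$, and put $E_a=e^{b^2(|a|+2r)^2/2}$. By (6) and the form of the density of $\omega_b$,
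$$\iint_{B(a,2r)^2}|f(s)g(s')-g(s)f(s')|^2\,ds\,ds'\lesssim E_a\delta^2 .$$
The left side equals $2\|g\|_a^2\|f-c_ag\|_a^2$, where $c_a\in\mathbb C$ minimizes $\|f-cg\|_a$. Therefore
$$\|f-c_ag\|_a^2\lesssim E_a\delta^2/v(|a|). \tag{7}$$

*Step 3: comparison of the multipliers.* Suppose $|a'|,|a''|\le|a|$ and $|a'-a''|\le r$. Both $B(a',2r)$ and $B(a'',2r)$ contain $B(a',r)$. Restricting (7) to this ball gives
$$|c_{a'}-c_{a''}|^2\lesssim E_a\delta^2/v(|a|)^2 .$$
By (6), $|c_0-1|\lesssim\delta$. Joining $0$ to $a$ in $\lceil|a|/r\rceil$ steps gives $|c_a-1|^2\lesssim(1+|a|)^2E_a\delta^2/v(|a|)^2$. Combine this with (7), using $|g|\le1$ and $v\le\operatorname{vol}(B_r)$. ∎

### A.2. Proofs of Theorems 1 and 2

Translates clearly have $D=0$. Conversely, any two laws satisfy (C1) for some $r$. If $\varphi_G$ vanishes on no ball, then $v>0$ by continuity and compactness. Lemma 1 with $\delta=0$ shows that $F$ is a translate of $G$.

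If $\mathcal J^2=0$, Fubini's theorem gives a $y_0$ such that $P_y=P_{y_0}(\cdot-\theta(y))$ for almost every $y$. The function $\theta$ is measurable because translation of a fixed law is a continuous injection. This is the claimed independence, and the converse is immediate.

For Theorem 2, (C2) gives $v(x)\ge ce^{-\sigma^2x^2}$. Cover $\mathbb R^p$ by balls $B(a,2r)$ with centers in a lattice. By Lemma 1, the contribution of each ball to $\int|fe^{-i\theta\cdot s}-g|^2d\omega_h$ is at most
$$\delta^2\exp\{-\tfrac12(h^2-b^2-4\sigma^2)|a|^2+C(1+|a|)\}.$$
These bounds are summable. ∎

### A.3. Proof of Theorem 3

Fix $j$. Each observation is used at most once, so all the $\xi_{kl,a}$ are independent. Consider one pair of levels, with $e=e_{kl}(j)\ge2$, and write $\xi_a=D+\eta_a$. Its contribution to $T_j$ is
$$e\|D\|^2+2\sum_a\langle D,\eta_a\rangle+\frac1{e-1}\sum_{a\ne a'}\langle\eta_a,\eta_{a'}\rangle .$$
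The two random terms are centered and uncorrelated. Since $E\|\eta_a\|^2\le2$, their variances are at most $8e\|D\|^2$ and $8e/(e-1)\le16$.

At most $L$ pairs of levels contribute. To see this, let $I_l$ be the arc of level $l$. Every nonempty set $I_k\cap(j-I_l)$ contains the first point of one of these two arcs. These sets are disjoint, so at most $2L$ ordered pairs $(k,l)$ occur. Since $(k,l)$ and $(l,k)$ occur together, the claim follows. Thus
$$ET_j=\sum_{k<l}e_{kl}(j)\,d^2(F_k,F_l),\qquad\operatorname{var}T_j\le8ET_j+16L. \tag{8}$$
Any two quadruples are matched for exactly one $j$, so $\sum_je_{kl}(j)=2q_kq_l$. Average (8) over $j$ and use convexity of the variance. Under $H_0$ we have $ET=0$, and Chebyshev's inequality gives the level. ∎

### A.4. Proof of Theorem 4

*Upper bound.* Put $S=N^{-1}\sum_{k,l}q_kq_l\rho_{kl}^2$, with $S=0$ if $N=0$. Some $k$ has $\sum_lq_l\rho_{kl}^2\le S$. We have $n_l\le7q_l$ when $n_l\ge4$, and $n_l\rho_{kl}^2\le6$ otherwise. Hence (1) gives
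$$n\Delta^2\le7S+6L_3. \tag{9}$$
If $n\Delta^2\ge C(\sqrt L+L_3)$ with $C\ge6$, Theorems 2 and 3 give $ET\ge S/C_0\ge C\sqrt L/(7C_0)$. For large $C$ this is at least twice the threshold. The probability of acceptance is then at most $4(8ET+16L)/(ET)^2$, which is at most $\beta$ for large $C$.

*Lower bound.* We use the chi-square method for mixtures (Ingster and Suslina 2003). Take the laws (5) with $1/3\le u^2\le5/3$, scale them by $\lambda$, and place them on the first coordinate axis. We keep the notation $G_u$. Their variances are at most $3\lambda^2$. Since $1-2y/3\ge e^{-2y}$ on $[0,1]$,
$$|\varphi_{G_u}(s)|^2=\frac{1-(1-u^2)\sin^2\lambda s_1}{(1+\lambda^2s_1^2)^2}\ge e^{-4\lambda^2|s|^2}. \tag{10}$$
They therefore lie in $\mathcal F$ for a small fixed $\lambda$. Translation does not change $|\varphi|$, so
$$\rho^2(G_u,G_{u'})\ge\tfrac14\int\big(|\varphi_{G_u}|^2-|\varphi_{G_{u'}}|^2\big)^2d\omega_h=c\,(u^2-u'^2)^2. \tag{11}$$

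Let level 1 be a largest level, and set $u_1=1$. For $l\ge2$, take $F_l=G_{u_l}$ with $u_l^2=1+\zeta_l\tau_l$, where the $\zeta_l$ are independent uniform signs. For a small constant $a\le2/9$, make the following choices.

- If $n_l\le3$, let $\tau_l=2/3$ and give $u_l$ an independent uniform sign.
- If $n_l\ge4$, let $\tau_l^2=a/(n_l\sqrt L)$ and take $u_l>0$.

The null prior is the same construction with every $\tau_l=0$. It is supported on $H_0$.

By Example 1, a level with $n_l\le3$ has the same distribution under both priors. For the other levels, write $dG_u/dG_1=1+(u-1)\psi$. Here $\psi$ is bounded and centered under $G_1$, with variance $\nu$.

Let $y=u_l-1$, and let $y'$ be an independent copy. Then $|y|\le\tau_l$, and $Eu_l^2=1$ gives $Ey=-Ey^2/2$. If $\nu a\le1$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$$1+\chi_l^2=E(1+\nu yy')^{n_l}\le1+n_l\nu(Ey)^2+n_l^2\nu^2\tau_l^4\le1+(\nu+\nu^2)a^2/L .$$
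The chi-square divergence between the two laws of the full sample is thus at most $e^{(\nu+\nu^2)a^2}-1$. Given $\eta>0$, choose $a$ so that their total variation distance is at most $\eta$.

It remains to check the separation. By (1) and (11),
$$n\Delta^2\ge c(A-Z^2),\qquad A=\sum_{l\ge2}n_l\tau_l^2,\qquad Z=n^{-1/2}\sum_{l\ge2}n_l\zeta_l\tau_l .$$
We have $Z^2\le(1-w_1)A$ and $EZ^2\le w_1A$. Use the first bound if $w_1\ge\eta/2$, and Markov's inequality otherwise. In either case, $A-Z^2\ge\eta A/2$ with probability at least $1-\eta$.

At least $L_3/2$ of the levels $l\ge2$ have $n_l\le3$, so $A\ge L_3/9+a\sqrt L/2$. Every level $\alpha$ test therefore has power at most $(\alpha+\eta)/(1-\eta)$ at some alternative with $n\Delta^2\ge c(\sqrt L+L_3)$. Choose $\eta$ to make this power less than $1-\beta$.

If the second choice of $\tau_l$ is used for every $l\ge2$, the null prior is the single point $F_l\equiv G_1$. This proves the lower bound $c\sqrt L/n$ for known means. ∎

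### A.5. Proof of Theorem 5

Under $H_0$,
$$\xi_{kl,a}(s,t)=e^{i(s+t)\cdot(\theta_k+\theta_l)}\,\xi(\epsilon,\epsilon')(s,t),$$
where $\epsilon,\epsilon'$ are independent, identically distributed pairs of errors. By (3), the $\xi_{kl,a}$ are symmetric, and they are independent given $j$. Thus $T_j,T_j^{(1)},\dots,T_j^{(Q)}$ are exchangeable. This proves validity of $\hat p$, and the union bound gives the level.

For the power, let $S_j=\sum_{k<l}e_{kl}(j)\rho_{kl}^2$, whose average over $j$ is $S$. Level $k$ enters at most $2q_k$ of the elements $\xi$. The triangle inequality therefore gives $S_j\le4\sum_kq_k\rho_{ki}^2$ for every level $i$. Averaging with weights $q_i/N$ gives $S_j\le4S$.

It follows that a uniform $j$ satisfies $S_j\ge S/2$ with probability at least $1/7$. With probability at least $1-\beta/2$, this happens in some round. Consider the first such round. By Theorem 2, $ET_j\ge S/(2C_0)$. Given any $A>0$, (8) and (9) show that $T_j\ge A\sqrt L$ with probability at least $1-\beta/4$, provided $C$ is large.

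Given the data, $T_j^{(1)}$ has mean zero and variance at most $16L$, by the calculation in A.3. On the event $T_j\ge A\sqrt L$, it is therefore at least $T_j$ with probability at most $16/A^2$. Since $1/(Q+1)\le\alpha/(2R)$, Markov's inequality bounds the conditional probability of $\hat p>\alpha/R$ by $32R/(\alpha A^2)$. Choose $A$ to make this at most $\beta/4$. ∎

### A.6. Proof of Theorem 6

*Part 1.* Let $F_\pm$ have densities $\phi(x)(1\pm\sin\Omega x)$, where $\phi$ is the standard normal density. Their characteristic functions are $g_0\pm ig_1$, with
$$g_0(s)=e^{-s^2/2},\qquad g_1(s)=\tfrac12\{g_0(s-\Omega)-g_0(s+\Omega)\}.$$
Both laws belong to $\mathcal G$. After a translation by $\theta$, the difference of the characteristic functions is
$$g_0(s)(e^{i\theta s}-1)+ig_1(s)(e^{i\theta s}+1).$$

Take $C_1$, and hence $\Omega$, large. If $|\theta|\le1/\Omega$, this difference has modulus at least $c$ on $[\Omega-1,\Omega]$. If $|\theta|>1/\Omega$, its squared integral over $[1,2]$ is at least $c\Omega^{-2}$, because $g_1$ is exponentially small there. Consequently,
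$$\rho^2(F_+,F_-)\ge c\min\{\Omega^{-2},\omega(\Omega)\}.$$

Now translate a level by $\theta\sim N(0,1)$. Under $F_+$, its $m$ observations have density
$$P_+(x)=\int\phi(\theta)\prod_i\phi(x_i-\theta)\,H_x(\Omega\theta)\,d\theta,\qquad H_x(y)=\prod_i\{1+\sin(\Omega x_i-y)\}\ge0 .$$
Under $F_-$, the density $P_-$ is obtained by replacing $H_x(y)$ with $H_x(y+\pi)$.

As a function of $\theta$, the Gaussian factor is proportional to a normal density with variance $1/(m+1)$. Under this density, the law of $\Omega\theta$ modulo $2\pi$ is uniform up to a relative error of at most
$$\eta=2\sum_{j\ge1}e^{-j^2\Omega^2/(2m+2)}\le4L^{-C_1/4},$$
as its Fourier series shows. Hence $|P_+-P_-|\le2\eta P_+/(1-\eta)$.

Compare the null in which all levels use $F_+$ with the alternative in which $\lfloor L/2\rfloor$ of them use $F_-$, taking independent translations. The total variation distance is at most $L\eta/(1-\eta)$. This is less than $1-\alpha-\beta$ for large $C_1$. By (1), the alternative has $\Delta^2\ge\frac29\rho^2(F_+,F_-)$, which proves part 1.

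*Part 2 for $m\le3$.* Laws in $\mathcal G$ satisfy $1-|\varphi(s)|^2\le s^2$, so their variances are at most 1 by Fatou's lemma. Hence $\Delta^2$ is bounded. For the lower bound, apply A.4 with $\lambda=1/2$. By (10), those laws lie in $\mathcal G$, and (11) also holds for $\omega(s)=s^{-2}$.

*Part 2 for $m\ge4$.* The lower bound follows from part 1. For the upper bound, take four disjoint blocks of size $q=\lfloor m/4\rfloor$ from each level. We run two tests at level $\alpha/2$, and reject if either does. Below, $\operatorname{avg}$ denotes the average over all $L^2$ pairs of levels.

The first test applies Theorem 3 to the four block means multiplied by $\sqrt q$. Let $\tilde d_{kl}$ be the value of $d$ between the laws of these scaled means. The power is at least $1-\beta$ unless
$$\operatorname{avg}\tilde d_{kl}^{\,2}\le CL^{-1/2}. \tag{12}$$

For the second test, let $\hat\varphi_l$ be the empirical characteristic function of block 1, and let $\bar X_l$ be the mean of block 2. Define
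$$Z_l(s)=\{\hat\varphi_l(s)e^{-is\bar X_l}-1\}/s\in L^2(ds),$$
and define $Z_l'$ in the same way from blocks 3 and 4. Both are translation invariant. With $f_l=\varphi_{F_l}$, their mean is $\mu_l(s)=\{f_l(s)\overline{f_l(s/q)^q}-1\}/s$. Independence of the blocks gives
$$E\|Z_l-\mu_l\|^2\le\int\frac{\min(1,s^2)+s^2|f_l(s)|^2}{qs^2}\,ds\le\frac{4+M}q=:v_0 .$$

The statistic $T'=\sum_l\langle Z_l-\bar Z,Z_l'-\bar Z'\rangle$ has mean $\sum_l\|\mu_l-\bar\mu\|^2$, which is zero under $H_0$. Expanding it into uncorrelated linear and bilinear terms gives
$$\operatorname{var}T'\le2v_0ET'+Lv_0^2. \tag{13}$$
Reject when $T'>v_0\sqrt{2L/\alpha}$. The power is at least $1-\beta$ unless
$$\operatorname{avg}\|\mu_k-\mu_l\|^2\le C/(m\sqrt L). \tag{14}$$

It remains to show that (12) and (14) imply $\Delta^2\lesssim1/(m\log L)$. Center all the laws, fix two levels $k,l$, and write $f=f_k$ and $g=f_l$. The scaled means have characteristic functions $\tilde f(t)=f(t/\sqrt q)^q$ and $\tilde g(t)=g(t/\sqrt q)^q$. These have modulus at least $e^{-t^2/2}$ and differ from 1 by at most $t^2/2$.

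Fix $U\ge1$. Lemma 1 with $r=1/12$ gives a $\theta$ such that $H(t)=\tilde f(t)e^{-i\theta t}-\tilde g(t)$ satisfies
$$\int_{-U-1}^{U+1}|H|^2\le Ce^{CU^2}\tilde d_{kl}^{\,2}=:a^5 .$$
We claim that
$$|\tilde f(t)-\tilde g(t)|\lesssim Ua|t|\qquad(|t|\le U). \tag{15}$$
This is immediate when $a$ exceeds a fixed small constant, because $|\tilde f'|,|\tilde g'|\le1$. When $a=0$, the two centered laws coincide by Theorem 1.

In the remaining case, square the inequality $|e^{-i\theta t}-1|\le|H(t)|+t^2$ and integrate over $[0,a]$. This gives $\min(1,\theta^2a^2)\lesssim a^4$, so $|\theta|\le Ca\le1$. Hence $|H'|,|H''|\le3$.

Suppose $|H'(t_0)|=y$ with $|t_0|\le U$. Then the real part of some unimodular multiple of $H$ has slope at least $y/2$ on $[t_0,t_0+y/6]$. It follows that $y^5\lesssim a^5$. Also, the derivative of $\tilde f(t)(1-e^{-i\theta t})$ has modulus at most $(U+1)|\theta|$ on $[-U,U]$. Integrating these two bounds from zero proves (15).

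With $t=s/\sqrt q$, we have the identity
$$s\{\mu_k(s)-\mu_l(s)\}=\{f(s)-g(s)\}\overline{\tilde f(t)}+g(s)\overline{\{\tilde f(t)-\tilde g(t)\}} .$$
On $|s|\le U\sqrt q$, use this identity together with (15) and $|\tilde f(t)|\ge e^{-U^2/2}$. Outside that interval, use $\int|f-g|^2\le4M$. We obtain
$$\int\frac{|f-g|^2}{s^2}\,ds\lesssim\frac1{mU^2}+e^{CU^2}\Big(\|\mu_k-\mu_l\|^2+\frac{\tilde d_{kl}^{\,4/5}}m\Big).$$
Average over pairs, and apply (12), (14) and Jensen's inequality. Then
$$m\Delta^2\lesssim U^{-2}+e^{CU^2}L^{-1/5}.$$
Taking $U^2=1+c\log L$, with $c$ small, completes the proof. ∎

Finally, suppose that the means are known and $m\ge2$. For either kernel in the table of Section 1, take $Z_l,Z_l'$ to be the empirical embeddings of two half-samples. Then (13) holds with $v_0\lesssim1/m$, which gives the upper bound $1/(m\sqrt L)$. The matching lower bound is the one at the end of A.4.
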